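# Exact finite-time dynamics of open Dicke models with extensively many random patterns, with an application to retrieval from weak cues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open multimode Dicke models store one pattern in each lossy bosonic mode. With a fixed number of modes, their dynamics becomes semiclassical as the number $N$ of spins grows. We determine the dynamics when the number of modes is proportional to $N$. We consider random binary patterns and product initial states that depend on finitely many of them, with the remaining modes initially empty. On every finite time interval, and up to an error $O(1/N)$, the disorder-averaged spin correlations are those of independent spins in a self-consistent quantum Gaussian bath. This holds for every load, coupling and loss rate. We then analyze the limiting equations for identical modes. At load $0<\alpha\le1$, a cue with overlap $|c|\le\alpha^{3/4}/13$ never produces an overlap above $4|c|/\sqrt\alpha$, whatever the coupling. This order is attained for constant transverse field and a class of superradiantly unstable initial states. The instability that amplifies arbitrarily weak cues at zero load is thus cut off at every positive load.

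---

Spins coupled to several cavity modes can act as an associative memory [1–3]. The couplings of each mode form a pattern, and the photons favor spin configurations aligned with it. Carollo and Lesanovsky [4] proved that the semiclassical equations of this open system are exact when $N\to\infty$ at a fixed number $M$ of modes. They also found stationary retrieval solutions above a critical coupling. Mean-field results have since been obtained for operator-valued rates, time-dependent generators and strongly correlated initial states [5–7].

A useful memory, however, stores a number of patterns proportional to its size [8]. The patterns that are not being recalled then exert a fluctuating field of order one on each spin, and the description by finitely many collective variables is lost. This field is an operator, has memory, and reacts to the spins. Disordered open Dicke models have been studied with Keldysh field theory in the stationary state [9] and, for $M=N$, with a truncated expansion of the effective action [10]. We know of no earlier proof identifying their dynamics at extensive load.

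Formal arguments for spin glasses and neural networks suggest a single-site problem with self-consistent noise [11,12]. Such descriptions are theorems for classical Langevin dynamics [13]. For the quantum Sherrington–Kirkpatrick model, the limit is known for circuits of fixed depth [14,15] and for annealing of sufficiently short duration [16]. Local observables of all-to-all Hamiltonians with bounded terms and Gaussian couplings can also be estimated classically at constant times [17]. The Dicke model has in addition extensively many unbounded, lossy degrees of freedom, and its initial state is correlated with a stored pattern.

Here we prove a self-consistent description of this model for all finite times, starting from product states that depend on finitely many patterns (Theorem 1). The proof counts excitations, as in Refs. [4,18], but includes excitations of the disorder in the count. It combines this with a disorder-averaged bound of Lieb–Robinson type [19] and a cavity interpolation [20]. Integration by parts in the couplings is also used in Ref. [17]. For identical modes we then bound the limiting overlap uniformly in time (Theorems 2 and 3). The upper bound is a quantum analogue of the limits on classical first-order algorithms proved in Ref. [21].

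**Open Dicke models at extensive load.—** Write $Z_k=\sigma_z^{(k)}$. Observables evolve with the generator

$$\mathcal L[X]=i[H,X]+\sum_{\mu=1}^M\kappa_\mu\Big(a_\mu^\dagger Xa_\mu-\tfrac12\{a_\mu^\dagger a_\mu,X\}\Big),\tag{1}$$

$$H=\sum_{k=1}^NH_k(t)+\sum_{\mu=1}^M\Omega_\mu a_\mu^\dagger a_\mu+\frac g{\sqrt N}\sum_{\mu,k}G_{\mu k}\,q_\mu Z_k,\qquad q_\mu=a_\mu+a_\mu^\dagger.\tag{2}$$

Here $\kappa_\mu\ge0$, and each $H_k(t)$ is a continuous single-spin Hamiltonian. The model of Ref. [4] has $H_k=\Omega\sigma_x^{(k)}$, and its $g_0$ is our $g$.

We call the first $p$ patterns *cued* and label them by $\nu$. They are arbitrary fixed strings of signs. From now on $\mu$ labels the other patterns, whose entries are independent fair signs, and $\mathbb E$ averages over these. The load is $\alpha=(M-p)/N$.

The spins start in a product state $\bigotimes_k\rho_k$. Cued modes start in coherent states of amplitude $\sqrt N\beta_\nu(0)$, and the other modes in the vacuum. The data $\rho_k$, $H_k$ and $\beta_\nu(0)$ may depend on the cued patterns only. The overlap operators are $\xi_\nu^N=N^{-1}\sum_kG_{\nu k}Z_k$.

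**Self-consistent dynamics.—** The effective model consists of independent spins with Hamiltonians

$$H_k^{\rm eff}(t)=H_k(t)+[h_k(t)+\Phi_k(t)]Z_k.\tag{3}$$

The $h_k$ are real functions. The $\Phi_k$ are independent, centered Gaussian Bose fields with the complex two-point function $\langle\Phi_k(t)\Phi_k(t')\rangle=\Delta(t,t')$. The effective spins determine

$$\xi_\nu(t)=\frac1N\sum_kG_{\nu k}\langle Z_k(t)\rangle_{\rm eff},\qquad C(t,t')=\frac1N\sum_k\langle Z_k(t)Z_k(t')\rangle_{\rm eff}.\tag{4}$$

The cued modes supply the classical fields:

$$\dot\beta_\nu=-\Big(i\Omega_\nu+\frac{\kappa_\nu}2\Big)\beta_\nu-ig\xi_\nu,\qquad h_k=2g\sum_\nu G_{\nu k}\,{\rm Re}\,\beta_\nu.\tag{5}$$

For a two-point function $F$, put $F^R(t,t')=2\,{\rm Im}F(t,t')\,\mathbf 1_{t>t'}$. We multiply kernels as integral operators, and $\mathsf T$ denotes the transpose. A free mode has the kernel $K_\mu(t,t')=e^{-i\Omega_\mu(t-t')-\kappa_\mu|t-t'|/2}$, and $K_\nu$ is defined likewise. The uncued modes supply the bath:

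$$\Delta=\frac{g^2}N\sum_\mu D_\mu,\qquad D_\mu=R_\mu\big[K_\mu+g^2K_\mu^RC(K_\mu^R)^{\mathsf T}\big]R_\mu^{\mathsf T},\qquad R_\mu=(1-g^2K_\mu^RC^R)^{-1}.\tag{6}$$

The inverse exists because $K_\mu^RC^R$ is a Volterra operator.

**Theorem 1.** *Equations (3)–(6) have a unique continuous solution for all $t\ge0$. Fix $g,p,T,\alpha_0$ and $n$. There is a constant $B$, depending only on these five numbers, such that the following holds for all $N$ and all $\alpha\le\alpha_0$.*

*For single-spin operators $O_1,\dots,O_n$ of norm at most one and times $t_1\le\dots\le t_j\ge\dots\ge t_n$ in $[0,T]$,*

$$\big|\mathbb E\langle O_1(t_1)\cdots O_n(t_n)\rangle-\langle O_1(t_1)\cdots O_n(t_n)\rangle_{\rm eff}\big|\le B/N.\tag{7}$$

*For $t,t'\le T$, with $A_\nu=a_\nu/\sqrt N-\beta_\nu(t)$,*

$$\mathbb E\big\langle(\xi_\nu^N-\xi_\nu(t))^2+A_\nu^\dagger A_\nu\big\rangle_t\le B/N,\qquad\big|\mathbb E\langle q_\mu(t)q_\mu(t')\rangle-D_\mu(t,t')\big|\le B/N.\tag{8}$$

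*Proof.* The complete argument is in the Supplemental Material. It has three steps.

First, we regard each random sign as a qubit, and count the photons of a mode together with its excited coupling qubits. The interaction acts on this count like a quadratic Hamiltonian. This bounds products of photon operators uniformly in $N$.

Second, we show that disconnecting a spin after its last appearance in an averaged correlation function changes that function by $O(1/N)$.

Third, we continuously replace the modes seen by one spin with its bath $\Phi_k$. By the second step, the resulting error is controlled by the errors of other spins at earlier times. Gronwall's lemma closes the estimate. ∎

The orderings in Eq. (7) are those covered by the quantum regression formula. Equation (8) shows that a measured overlap concentrates at $\xi_\nu(t)$ for typical patterns. For identical $H_k$, the solution converges as $N\to\infty$ whenever the empirical distributions of the spin and mode data do (Lemma 1).

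At $\alpha=0$ the bath is absent, and Eqs. (3)–(5) are the equations of Ref. [4]. These conserve the length of each Bloch vector $\mathbf b$. At positive load one finds instead

$$|\mathbf b(t)|^2=|\mathbf b(0)|^2-4\alpha g^2\,[b_x(0)^2+b_y(0)^2]\,t^2+o(t^2).\tag{9}$$

**Retrieval from weak cues.—** Let $p=1$ and write $\xi=\xi_1$. Give all modes the same frequency $\Omega_1$ and loss rate $\kappa_1$, and start them all in the vacuum. The apparatus then favors no pattern.

A *cue* is a string $s_k=\pm1$, independent of the uncued patterns, with overlap $c=N^{-1}\sum_ks_kG_{1k}\in(-1,1)$. We assume that all spins have the same $\rho_k$ and $H_k(t)$ once those with $s_k=-1$ are conjugated by $\sigma_x$. The basic example has $H_k=\Omega(t)\sigma_x^{(k)}$ and initial Bloch vectors $(b_x,0,s_kb_z)$.

The bound is expressed through a scalar inference problem. Let $\varepsilon=\pm1$ have mean $c$, and let $W$ be an independent standard normal variable. Write $\mathsf E$ for the average over both. For $S>0$ define

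$$\chi=S\varepsilon+\sqrt S\,W,\qquad m=\mathsf E[\varepsilon|\chi]=\tanh(\chi+{\rm artanh}\,c),\qquad V_c(S)=\mathsf E\big[((1+S)m-\chi)^2\big].\tag{10}$$

**Theorem 2.** *In this setting, let $\alpha>0$ and suppose that $V_c(S)\le\alpha S$ for some $S>0$. Then the solution of Eqs. (3)–(6) satisfies*

$$\sup_{t\ge0}|\xi(t)|\le\mathsf E|m|\le\sqrt{c^2+S}\tag{11}$$

*for every coupling, mode frequency, loss rate and drive. In particular:*

*(a) If $\alpha\le1$ and $|c|\le\alpha^{3/4}/13$, then $\sup_t|\xi(t)|\le4|c|/\sqrt\alpha$.*

*(b) If $\alpha>1$, then $S=1/(\alpha-1)$ is admissible for every cue. Hence $\sup_t|\xi(t)|<1$ and $\xi(t)^2\le c^2+1/(\alpha-1)$.*

The reason is that the resolvent $R_\mu$ in Eq. (6) amplifies the noise exactly as it amplifies the signal. A spin therefore learns no more about its pattern entry than $\chi$ reveals about $\varepsilon$. The hypothesis weakens as $\alpha$ grows, so the bound in (a) for $\alpha=1$ also holds at all larger loads.

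The next result shows that (a) has the correct order. It involves the critical coupling of Ref. [4], $g_{\rm crit}^2=\Omega(\Omega_1^2+\kappa_1^2/4)/(2\Omega_1)$.

**Theorem 3.** *In the same setting, take $H_k=\Omega\sigma_x^{(k)}$ with $\Omega,\Omega_1>0$, and initial Bloch vectors $(b_x,0,s_kb_z)$ with $b_x<0<b_z$. Suppose that $g^2|b_x|>g_{\rm crit}^2$. Then there is $\delta>0$, independent of $\alpha\ge0$ and of $c\ne0$, such that*

$$\sup_{t\ge0}|\xi(t)|\ge\frac{\delta\,|c|}{\sqrt{\alpha+c^2}}.\tag{12}$$

Under these assumptions, at zero load every nonzero cue reaches an overlap of order one. At load $0<\alpha\le1$, the largest amplification of a sufficiently weak cue is of exact order $\alpha^{-1/2}$. The limits $c\to0$ and $\alpha\to0$ of the peak overlap therefore do not commute. A minimal cue is familiar from approximate theories of the classical Hopfield network [22]. Theorem 2 shows that in the Dicke model neither stronger coupling nor a time-dependent drive removes it.

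**Discussion.—** At extensive load, the open Dicke model reduces to a spin-boson problem whose bath is generated by the spin's own correlations. Equations (3)–(6) give an exact reference for approximate treatments, and they yield bounds on retrieval that hold at all times.

Two limitations should be stated. First, $N\to\infty$ is taken at fixed time, so the theorems do not describe the stationary state of a finite system. Second, Theorem 3 concerns the peak overlap and does not assert permanent retrieval. Under its assumptions and at small load, the weakest cue that reaches an overlap of order one lies between the scales $\alpha^{3/4}$ and $\alpha^{1/2}$. We have not determined the exact scale.

---

# SUPPLEMENTAL MATERIAL

## Contour formalism

We use the standard dilation of photon loss by vacuum input fields [23]. In it, the correlation functions of Eq. (1) are expectations of products of Heisenberg operators. In the interaction picture of a mode and its reservoir, $q_\mu$ becomes a free field

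$$q_\mu(t)=a(f_t)+a^\dagger(f_t),\qquad\langle f_t,f_{t'}\rangle=K_\mu(t,t'),\qquad\|f_t\|=1,$$

and likewise for $q_\nu$. Every continuous positive semidefinite kernel is a Gram kernel, so the fields $\Phi_k$ are constructed in the same way.

A coherent initial amplitude adds a classical field, which we absorb into $H_k$. No constant below depends on $H_k$. We may thus start all fields in the vacuum and write

$$h_k=g\sum_\nu G_{\nu k}x_\nu,\qquad x_\nu=gK_\nu^R\xi_\nu,\qquad y_\nu=q_\nu/\sqrt N.$$

We also purify the states $\rho_k$.

We need the family of Hamiltonians

$$H^\theta(t)=\sum_kH_k+\sum_kZ_k\Big[\frac g{\sqrt N}\sum_\mu\theta_{\mu k}G_{\mu k}q_\mu+g\sum_\nu\theta_{\nu k}G_{\nu k}y_\nu+\theta_k'\Phi_k+\theta_k''h_k\Big].\tag{S1}$$

The $\theta$'s are deterministic step functions of time with values in $[0,1]$. Spin $k$ has its *physical* couplings if $\theta_{\mu k}=\theta_{\nu k}=1$ and $\theta'_k=\theta''_k=0$. To *disconnect $k$ after $\tau$* is to set all $\theta_{\mu k}$ and $\theta_{\nu k}$ to zero for $t>\tau$.

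Let $\mathcal N$ be the total number operator. On $\bigcap_{a>0}{\rm Dom}\,e^{a\mathcal N}$, the $j$th term of the Dyson series is bounded by ${\rm const}^j/\sqrt{j!}$ in each norm $\|e^{a\mathcal N}\cdot\|$. The propagators therefore preserve this domain and are analytic in the couplings. At fixed $N$, derivatives and Wick's theorem can be applied term by term.

The Keldysh contour runs through $t^+$ from $0$ to $T$ and returns through $t^-$. A contour point $s$ has real time $t_s$. We write

$$\oint ds\,F(s)=\int_0^Tdt\,[F(t^+)-F(t^-)],\qquad[O](t)=O(t^+)-O(t^-).$$

A *letter* is one of the following, placed at a contour point: a single-spin operator of norm at most one, a field $q_\mu$, or a field $y_\nu$. A *word* $Y$ is a list of $|Y|$ letters. The symbol $\langle Y\rangle_\theta$ denotes the expectation of the product of the corresponding Heisenberg operators, with later contour points to the left. Ties keep their listed order. The products in Eq. (7) are words. We write $k\in Y$ or $\mu\in Y$ if that spin or mode carries a letter.

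A two-point function extends symmetrically to the contour by $F(s,s')=F(t_s,t_{s'})$ when $s$ is the later contour point. Then

$$F(\tau^+,s)-F(\tau^-,s)=iF^R(t_s,\tau).\tag{S2}$$

In particular, $F$ does not depend on the branch of the argument with the larger real time.

Duhamel's formula reads

$$\delta\langle Y\rangle=-i\oint ds\,\langle Y\,\delta H(s)\rangle.\tag{S3}$$

If a field $\phi$ with kernel $F$ enters the Hamiltonian as $\phi J$, Wick's theorem gives

$$\langle\phi(s)Y\rangle=\sum_{\phi(s')\text{ in }Y}F(s,s')\langle Y\setminus\phi(s')\rangle-i\oint du\,F(s,u)\langle J(u)Y\rangle.\tag{S4}$$

## Proof of the main theorem

The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $g,p,T,\alpha_0,n$. Existence and uniqueness are in Lemma 1. We may assume $n\ge2$. We may also assume that $N$ exceeds a constant depending on $n$, since Lemmata 1 and 2 cover bounded $N$.

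Call a word *simple* if $|Y|\le N$ and no $q_\mu$ occurs in it more than twice. Call $\theta$ *adapted* to $Y$ if every spin $k\notin Y$ has its physical couplings. With the constant $A$ of Lemma 2, put

$$w(Y)=(2A)^{|Y|}/N.$$

We use three properties of this weight.

* Adding a bounded number of letters changes $w$ by a bounded factor.
* A sum of $|Y|+1$ terms of size $O(A^{|Y|}/N)$ is $O(w(Y))$.
* If $2^{|Y|}\ge N$, then $A^{|Y|}\le w(Y)$, and Lemmata 4–6 follow directly from Lemma 2.

In proving those lemmata we therefore assume $2^{|Y|}<N$. All words that arise then have length at most $N$.

Let $\mathcal E(t)$ be the smallest constant such that

$$\big|\mathbb E\langle Y(X-\langle X\rangle_{\rm eff})\rangle_\theta\big|\le\mathcal E(t)\,w(Y)\tag{S5}$$

whenever $Y$ is simple, $\theta$ is adapted to $Y$, $k\notin Y$, and $X$ is $Z_k(s)$ or $Z_k(s)Z_k(s')$ with $t_s,t_{s'}\le t$. The letters of $Y$ may lie anywhere on the contour. The function $\mathcal E$ is nondecreasing, and it is finite at fixed $N$ by Lemma 2.

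Lemma 6 gives $\mathcal E(t)\lesssim1+\int_0^t\mathcal E$. By Gronwall's lemma, $\mathcal E(T)\lesssim1$.

Now take the physical couplings, which are adapted to every word. Split the word in Eq. (7) into subwords on distinct spins. Lemma 6 replaces these one at a time by their effective expectations, each with error $O(1/N)$. This proves Eq. (7).

Expand $(\xi_\nu^N-\xi_\nu)^2$ as a double sum over spins. The diagonal terms contribute at most $4/N$, and Eq. (7) bounds the rest by $O(1/N)$. On the initial vector $\Psi$, the linear Heisenberg–Langevin equation of the mode gives

$$A_\nu(t)\Psi=-ig\int_0^tdt'\,K_\nu(t,t')\,[\xi_\nu^N(t')-\xi_\nu(t')]\Psi.$$

This yields the bound on $A_\nu^\dagger A_\nu$. The second part of Eq. (8) is Lemma 5 with $Y$ empty. ∎

## Lemmata

**Lemma 1.** *(a) Let $X$ be a word on one effective spin with times at most $t$. Along the segment from $(\Delta,h)$ to $(\Delta',h')$, parametrized by $\lambda\in[0,1]$,*

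$$\frac d{d\lambda}\langle X\rangle=-i\oint(h'-h)\langle XZ(s)\rangle-\frac12\oint\!\!\oint(\Delta'-\Delta)(s,s')\langle XZ(s)Z(s')\rangle,\tag{S6}$$

*with integrals over times at most $t$. Consequently*

$$|\langle X\rangle_{\Delta',h'}-\langle X\rangle_{\Delta,h}|\le2\int_0^t|h'-h|+2\int_0^t\!\!\int_0^t|\Delta'-\Delta|.\tag{S7}$$

*(b) Equations (3)–(6) have a unique continuous solution, and $|D_\mu|\lesssim1$ on $[0,T]^2$. Suppose in addition that the $H_k$ are equal, and that they and the data of the cued modes do not depend on $N$. If the measures $N^{-1}\sum_k\delta_{((G_{\nu k})_\nu,\rho_k)}$ and $N^{-1}\sum_\mu\delta_{(\Omega_\mu,\kappa_\mu)}$ converge weakly, then the solution converges uniformly on bounded time intervals.*

*(c) One has $D_\mu^R=R_\mu K_\mu^R$. With $\circ$ denoting contour convolution,*

$$D_\mu=K_\mu-g^2K_\mu\circ C\circ D_\mu=K_\mu-g^2D_\mu\circ C\circ K_\mu.\tag{S8}$$

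*Proof.* (a) By Wick's theorem, spin correlations depend on the bath only through its kernel. Realize the segment by $\sqrt{1-\lambda}\,\Phi+\sqrt\lambda\,\Phi'$ with independent fields, and apply Eqs. (S3) and (S4). The evolution after $t$ cancels. Every spin word has expectation of modulus at most one, which gives Eq. (S7).

(b) Consider continuous pairs $(C,\xi)$ with $C$ positive semidefinite, $C(t,t)\le1$ and $|\xi_\nu|\le1$. They form a complete metric space. Write $\|\cdot\|_t$ for the supremum over times at most $t$.

Since $|K^R|,|C^R|\le2$, the Volterra series for $R_\mu$ converges uniformly on this space. Thus $(C,\xi)\mapsto(\Delta,h)$ is bounded and Lipschitz in $\|\cdot\|_t$ for each $t\le T$. The form of Eq. (6) shows that $\Delta$ is positive semidefinite. Composing with Eqs. (3) and (4) gives a self-map $\mathcal T$. By Eq. (S7),

$$\|\mathcal Tv-\mathcal Tv'\|_t\lesssim\int_0^t\|v-v'\|_\tau\,d\tau.$$

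A power of $\mathcal T$ is therefore a contraction. The fixed points for different $T$ agree by uniqueness.

The map $\mathcal T$ is built from integrals, against the two empirical measures, of bounded functions of the labels that are continuous in the supremum norm. If $v$ is the fixed point for the limiting measures, then $\mathcal T_Nv\to v$. The last inequality and Gronwall's lemma give convergence of the fixed points.

(c) Drop the index $\mu$, and write $F^A=(F^R)^{\mathsf T}$, so that $F-F^{\mathsf T}=i(F^R-F^A)$. Equation (6) gives

$$D-D^{\mathsf T}=iR\big[K^R(1-g^2C^AK^A)-(1-g^2K^RC^R)K^A\big]R^{\mathsf T}=i(RK^R-K^AR^{\mathsf T}).$$

Hence $D^R=RK^R$ and $R=1+g^2D^RC^R$.

Split the contour integrals into branches (the Langreth rules [24]). When its first argument is the later one, $K\circ C\circ D$ equals $-K^RC^RD-K^RCD^A-KC^AD^A$. The first identity in Eq. (S8) then reads $R^{-1}D=(K+g^2K^RCK^A)R^{\mathsf T}$, which is Eq. (6). The other ordering replaces $K,C,D$ by their transposes and leaves the retarded and advanced factors unchanged. The second identity follows because the contour kernels are symmetric. ∎

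To obtain Eq. (9), apply Eq. (S6) between $(0,h)$ and $(\Delta,h)$. The bath changes $\langle O(t)\rangle$ by $-\frac12t^2\Delta(0,0)\langle[Z,[Z,O]]\rangle+o(t^2)$, and $\Delta(0,0)=\alpha g^2$.

**Lemma 2.** *There is $A\ge1$, depending only on $g$ and $T$, with the following property. If $|Y|\le2N$ and no $q_\mu$ occurs in $Y$ more than six times, then $|\mathbb E\langle Y\rangle_\theta|\le A^{|Y|}$ for every $\theta$.*

*Proof.* Let the random signs act by multiplication on the $L^2$ space of their distribution. Let $\Psi_0$ be the initial vector tensored with the constant function. Then $\mathbb E\langle Y\rangle_\theta$ is an expectation in $\Psi_0$.

On functions of one sign, $G_{\mu k}=b_{\mu k}+b_{\mu k}^\dagger$, where $b_{\mu k}$ maps the function $G_{\mu k}$ to $1$ and annihilates $1$. Let $\mathcal N_\mu,\mathcal N_\nu$ be the number operators of the fields, and define

$$n_\mu=\sum_kb_{\mu k}^\dagger b_{\mu k},\qquad L_\mu=\mathcal N_\mu+n_\mu,\qquad L_\nu=\mathcal N_\nu,$$

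$$F_d=\prod_\mu(1+L_\mu)^{d_\mu}\prod_\nu(1+L_\nu/N)^{d_\nu},\qquad0\le d_\mu\le6,\quad0\le d_\nu\le2N.$$

Only the terms of $H^\theta$ containing $q_\mu$ or $y_\nu$ fail to commute with $F_d$, and each changes only its own $L$.

The term containing $q_\mu$ is $gq_\mu(\mathsf b+\mathsf b^\dagger)$, where $\mathsf b=N^{-1/2}\sum_k\theta_{\mu k}Z_kb_{\mu k}$. The operator $\mathsf b$ lowers $n_\mu$ by one. By Cauchy–Schwarz,

$$\|\mathsf b\Psi\|\le N^{-1/2}\sum_k\|b_{\mu k}\Psi\|\le\|n_\mu^{1/2}\Psi\|.$$

The term therefore changes $L_\mu$ by $0$ or $\pm2$. On the sector $L_\mu=l_\mu$, its raising part has norm at most $v=|g|(1+l_\mu)$.

The term containing $y_\nu$ changes $L_\nu$ by $\pm1$. Its raising part has norm at most $|g|\sqrt{N(1+l_\nu)}$, which is at most $v=|g|(N+l_\nu)$.

Decompose a solution $\Psi$ of the Schrödinger equation into joint eigenvectors $\Psi_l$ of the $L$'s. For a mode $j$ of either kind, let $l'$ be the label obtained from $l$ by its raising part. The restrictions on $d$ give

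$$[F_d(l')-F_d(l)]\,v\lesssim d_jF_d(l)\le d_j\sqrt{F_d(l)F_d(l')}.$$

The contribution of this mode to $|\frac d{dt}\langle\Psi,F_d\Psi\rangle|$ is at most

$$2\sum_l[F_d(l')-F_d(l)]\,v\,\|\Psi_l\|\|\Psi_{l'}\|\lesssim d_j\langle\Psi,F_d\Psi\rangle.$$

With $|d|=\sum_jd_j$, it follows that

$$\|F_d^{1/2}U(t,t')\Psi\|\le e^{O(|d|\,|t-t'|)}\|F_d^{1/2}\Psi\|.$$

Spin letters commute with $F_d$. A field letter $O$ of mode $j$ satisfies $\|F_d^{1/2}O\Psi\|\lesssim\|F_{d+e_j}^{1/2}\Psi\|$.

Write the word, applied to $\Psi_0$, as an alternating product of letters and propagators. Remove the factors from the left, starting with $d=0$. Throughout, $|d|\le|Y|$, and the total propagation time is at most $2T$. Since $F_d\Psi_0=\Psi_0$, the claim follows. ∎

**Lemma 3.** *Let $\theta(x)$ be $\theta$ with $\theta_{\mu k}$ multiplied by $x$. For every word $Y$,*

$$\mathbb E[G_{\mu k}\langle Y\rangle_\theta]=-\frac{ig}{\sqrt N}\int_0^1dx\oint ds\,\theta_{\mu k}(t_s)\,\mathbb E\langle YZ_k(s)q_\mu(s)\rangle_{\theta(x)}.\tag{S9}$$

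*If $|Y|\le N$ and no uncued mode carries more than three letters, then also*

$$\mathbb E[G_{\mu k}\langle Y\rangle_\theta]=-\frac{ig}{\sqrt N}\oint ds\,\theta_{\mu k}(t_s)\,\mathbb E\langle YZ_k(s)q_\mu(s)\rangle_\theta+O(A^{|Y|}N^{-3/2}).\tag{S10}$$

*Proof.* Let $f(x)$ be $\langle Y\rangle_\theta$ with $G_{\mu k}$ replaced by $x$, averaged over the other signs. Put $\varphi(x)=[f'(x)+f'(-x)]/2$. The left side equals $[f(1)-f(-1)]/2=\int_0^1\varphi$, and Eq. (S3) gives Eq. (S9).

Since $\varphi'(0)=0$, we have $|\int_0^1\varphi-\varphi(1)|\le\sup_{[0,1]}|\varphi''|$. The function $\varphi''(x)$ is a contour integral of averaged words in the system $\theta(x)$, with three insertions of $gZ_kq_\mu/\sqrt N$. Lemma 2 bounds it by $O(A^{|Y|}N^{-3/2})$. ∎

**Lemma 4.** *The following hold for every $\theta$.*

*(a) Let $O$ be $Z_k$, $q_\mu$ or $y_\nu$, and let $YO$ be simple. In the first two cases, assume that $Y$ has no letter on that spin or mode at times $\ge\tau$. Then $|\mathbb E\langle Y[O](\tau)\rangle_\theta|\lesssim w(Y)$.*

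*(b) Let $Y$ be simple, with no letter on spin $k$ at times $>\tau$. Then disconnecting $k$ after $\tau$ changes $\mathbb E\langle Y\rangle_\theta$ by $O(w(Y))$.*

*Proof.* Let $\eta(t)$ be the supremum of $|\mathbb E\langle Y[O](\tau)\rangle_\theta|/w(Y)$ over all cases of (a) with $\tau\ge t$. It is nonincreasing, and finite by Lemma 2. We bound the quantities in (a) and (b) by a constant times

$$\Big(1+\int_\tau^T\eta\Big)w(Y).\tag{S11}$$

Gronwall's lemma, run backwards from $T$, then gives $\eta\lesssim1$ and proves both parts.

We use one exact identity. Suppose $k$ is disconnected after $\tau$ and carries no letter at times $\ge\tau$. The part of the contour between $\tau^+$ and $\tau^-$ then acts trivially on spin $k$ and its field $\Phi_k$. Hence $\langle Y[Z_k](\tau)\rangle_\theta=0$.

*Part (b).* Disconnect $k$ after a variable time $\tau'\in(\tau,T)$. By Eq. (S3) and the identity just stated, the derivative of $\mathbb E\langle Y\rangle$ with respect to $\tau'$ is, almost everywhere,

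$$-\frac{ig}{\sqrt N}\sum_\mu\theta_{\mu k}\,\mathbb E\big[G_{\mu k}\langle YZ_k(\tau'^+)[q_\mu](\tau')\rangle\big]-ig\sum_\nu\theta_{\nu k}G_{\nu k}\,\mathbb E\langle YZ_k(\tau'^+)[y_\nu](\tau')\rangle.$$

The expectations refer to the disconnected system. The second sum is $O(\eta(\tau')w(Y))$.

In the first sum, Eq. (S9) gives another factor $N^{-1/2}$ and inserts $Z_k(s)q_\mu(s)$. Only $t_s<\tau'$ contributes, because $k$ is disconnected afterwards. For $\mu\notin Y$ the definition of $\eta(\tau')$ applies, and these terms sum to $O(\eta(\tau')w(Y))$. The terms with $\mu\in Y$ sum to $O(w(Y))$ by Lemma 2. Integration over $\tau'$ gives (S11).

*Part (a), $O=Z_k$.* Apply the bound just proved to the two words $YZ_k(\tau^\pm)$. Their difference vanishes in the disconnected system.

*Part (a), $O=y_\nu$.* In Eq. (S4), each contraction with a letter of $Y$ carries a factor $1/N$. Together with Eq. (S2), this gives

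$$\mathbb E\langle Y[y_\nu](\tau)\rangle=\frac gN\sum_jG_{\nu j}\int_\tau^Td\tau'\,K_\nu^R(\tau',\tau)\,\theta_{\nu j}(\tau')\,\mathbb E\langle Y[Z_j](\tau')\rangle+O(w(Y)).$$

Use $\eta(\tau')$ for $j\notin Y$, and Lemma 2 for $j\in Y$.

*Part (a), $O=q_\mu$.* The contractions with $Y$ vanish by Eq. (S2), so

$$\mathbb E\langle Y[q_\mu](\tau)\rangle=\frac g{\sqrt N}\sum_j\int_\tau^Td\tau'\,K_\mu^R(\tau',\tau)\,\theta_{\mu j}(\tau')\,\mathbb E\big[G_{\mu j}\langle Y[Z_j](\tau')\rangle\big].$$

Apply Eq. (S9). The prefactor becomes $O(1/N)$, and $Z_j(s)q_\mu(s)$ is inserted. The terms with $j\in Y$ sum to $O(w(Y))$.

Let $j\notin Y$. If $t_s<\tau'$, then $[Z_j](\tau')$ is the last insertion on spin $j$, and $\eta(\tau')$ applies. If $t_s=t>\tau'$, the two branches of $s$ combine into

$$[Z_j](t)\,q_\mu(t^+)+Z_j(t^-)\,[q_\mu](t).$$

Each bracket is the last insertion on its spin or mode, so $\eta(t)\le\eta(\tau')$ applies. All these words are simple, since they contain as many letters $q_\mu$ as $Yq_\mu$ does. This gives (S11). ∎

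**Lemma 5.** *Let $Y$ be simple, $\theta$ adapted to $Y$, $\mu\notin Y$, and $t_s,t_{s'}\le t$. Then*

$$\big|\mathbb E\langle Y(q_\mu(s)q_\mu(s')-D_\mu(s,s'))\rangle_\theta\big|+\big|\mathbb E\langle Y(y_\nu(s)-x_\nu(t_s))\rangle_\theta\big|\lesssim\Big(1+\int_0^t\mathcal E\Big)w(Y).$$

*Proof.* By Eq. (S2), $x_\nu(t_s)=-ig\oint du\,K_\nu(s,u)\xi_\nu(t_u)$. Equation (S4) and Lemma 2 give

$$\mathbb E\langle Y(y_\nu(s)-x_\nu(t_s))\rangle=-\frac{ig}N\sum_{j\notin Y}G_{\nu j}\oint du\,K_\nu(s,u)\,\mathbb E\big\langle Y(Z_j(u)-\langle Z_j(u)\rangle_{\rm eff})\big\rangle+O(w(Y)).$$

For $t_u\le t$, use Eq. (S5). For $t_u>t$, neither the kernel nor the effective expectation depends on the branch of $u$. The two branches combine into $[Z_j](t_u)$, and Lemma 4(a) applies.

For the uncued mode, put

$$P(s,s')=\mathbb E\langle Yq_\mu(s)q_\mu(s')\rangle,\qquad Q(u,u')=\frac1N\sum_{j\notin Y}\big(Z_j(u)Z_j(u')-\langle Z_j(u)Z_j(u')\rangle_{\rm eff}\big),$$

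$$E(u,s')=\oint du'\,\mathbb E\langle YQ(u,u')q_\mu(u')q_\mu(s')\rangle.$$

Apply Eq. (S4) to $q_\mu(s)$, and then Eq. (S10) to each $G_{\mu j}$. The remainders and the spins $j\in Y$ contribute $O(w(Y))$. Uniformly on the whole contour,

$$P=K_\mu\,\mathbb E\langle Y\rangle-g^2K_\mu\circ C\circ P-g^2K_\mu\circ E+O(w(Y)).$$

By Eq. (S8), the bounded operator $1-g^2D_\mu\circ C\,\circ$ inverts $1+g^2K_\mu\circ C\,\circ$ and maps $K_\mu$ to $D_\mu$. Therefore

$$P(s,s')-D_\mu(s,s')\mathbb E\langle Y\rangle=-g^2\oint\!\!\oint du\,du'\,D_\mu(s,u)\,\mathbb E\langle YQ(u,u')q_\mu(u')q_\mu(s')\rangle+O(w(Y)).$$

The word $Yq_\mu(u')q_\mu(s')$ is simple. We split the integral into three regions.

* If $t_u,t_{u'}\le t$, Eq. (S5) bounds the integrand by $O(\mathcal E(\max(t_u,t_{u'}))\,w(Y))$. This region contributes $O(w(Y)\int_0^t\mathcal E)$.
* If $t_u>\max(t,t_{u'})$, sum over the branches of $u$. The deterministic kernels do not depend on this branch, so only terms containing $[Z_j](t_u)$ remain.
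* If $t_{u'}>\max(t,t_u)$, sum over the branches of $u'$. As in Lemma 4, every resulting term contains $[Z_j](t_{u'})$ or $[q_\mu](t_{u'})$.

In the last two regions, each bracket is the last insertion on its spin or mode. Lemma 4(a) bounds their contribution by $O(w(Y))$. ∎

**Lemma 6.** *Let $Y$ be simple, $\theta$ adapted to $Y$, and $k\notin Y$. Let $X$ be a word on spin $k$ with at most $n$ letters, all at times at most $t$. Then*

$$\big|\mathbb E\langle Y(X-\langle X\rangle_{\rm eff})\rangle_\theta\big|\lesssim\Big(1+\int_0^t\mathcal E\Big)w(Y).$$

*Proof.* Write $\tilde X=X-\langle X\rangle_{\rm eff}$. For $\lambda\in[0,1]$, give spin $k$ the couplings

$$\theta_{\mu k}=\sqrt\lambda,\qquad\theta_{\nu k}=\lambda,\qquad\theta_k'=\sqrt{1-\lambda},\qquad\theta_k''=1-\lambda$$

up to time $t$, and zero afterwards. Leave the other spins unchanged.

At $\lambda=1$, spin $k$ has merely been disconnected after $t$. By Lemma 4(b), this changes $\mathbb E\langle Y\tilde X\rangle$ by $O(w(Y))$. At $\lambda=0$, spin $k$ is an effective spin, independent of the rest, so $\langle Y\tilde X\rangle=0$.

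Differentiate in $\lambda$ using Eq. (S3). Apply Eq. (S10) to the terms containing $G_{\mu k}$, and Eq. (S4) to the term containing $\Phi_k$. Since $\Delta=g^2N^{-1}\sum_\mu D_\mu$, the result is

$$\begin{aligned}\frac d{d\lambda}\mathbb E\langle Y\tilde X\rangle_\lambda={}&-\frac{g^2}{2N}\sum_\mu\oint\!\!\oint\mathbb E\big\langle Y\tilde XZ_k(s)Z_k(s')\,(q_\mu(s)q_\mu(s')-D_\mu(s,s'))\big\rangle_\lambda\\&-ig\sum_\nu G_{\nu k}\oint\mathbb E\big\langle Y\tilde XZ_k(s)\,(y_\nu(s)-x_\nu(t_s))\big\rangle_\lambda+O(\lambda^{-1/2}w(Y)).\end{aligned}$$

All integration times are at most $t$. The words multiplying the two differences are simple and contain spin $k$, so the interpolated couplings are adapted to them. Lemma 5 bounds the cued terms and the terms with $\mu\notin Y$. Those with $\mu\in Y$ sum to $O(w(Y))$ by Lemma 2. Integration over $\lambda$ completes the proof. ∎

## Bounds on the overlap

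Conjugate the spins with $s_k=-1$ by $\sigma_x$. The sign of $\Phi_k$ is immaterial, so the effective spins now differ only through their classical fields $\varepsilon_kh$, where $\varepsilon_k=s_kG_{1k}$. The average over $k$ is the average over a sign $\varepsilon$ of mean $c$. Dropping mode indices, the self-consistency conditions become

$$h=g^2K^R\xi,\qquad\Delta=\alpha g^2D,\qquad D=RKR^{\mathsf T}+g^2D^RC(D^R)^{\mathsf T}.\tag{S12}$$

By Eqs. (S2) and (S6), a variation $\delta h$ of the field on a spin changes $\langle Z\rangle$ by $C_*^R\delta h$, where $C_*$ is the two-point function of that spin.

*Proof of Theorem 2.* We use the variable $\zeta=\xi-C^Rh$. The first condition in Eq. (S12) is then equivalent to $h=g^2D^R\zeta$. Write $\preceq$ for the order of positive semidefinite kernels.

Fix $T$. Let $\mathcal S$ be the set of continuous pairs $(C,\zeta)$, with $\zeta$ real, such that

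$$C\succeq0,\qquad C(t,t)\le1,\qquad\zeta\otimes\zeta\preceq\alpha S\,C.$$

This set is nonempty, closed and bounded. Given such a pair, compute $D$ from $C$, and set $\Delta=\alpha g^2D$ and $h=g^2D^R\zeta$. Let $\tilde C,\tilde\xi$ be the resulting averages (4), and put $\tilde\zeta=\tilde\xi-\tilde C^Rh$. We claim that $(\tilde C,\tilde\zeta)\in\mathcal S$.

By Eq. (S12),

$$h\otimes h\preceq\alpha Sg^4D^RC(D^R)^{\mathsf T}\preceq S\Delta.$$

The bath can therefore be realized as $\Phi=\Phi'+hW/\sqrt S$. Here $W$ is a classical standard normal variable, and $\Phi'$ is an independent Bose field with kernel $\Delta-h\otimes h/S$. The total classical field is then $h\chi/S$, with $\chi$ as in Eq. (10). Thus the spin depends on $\varepsilon$ only through $\chi$.

Let $z(t,\chi)$ and $C_\chi$ be the mean and two-point function of $Z$ given $\chi$. Then

$$\tilde\xi=\mathsf E[\varepsilon z]=\mathsf E[mz],\qquad\tilde C=\mathsf E\,C_\chi\succeq\mathsf E[z\otimes z].\tag{S13}$$

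The last inequality holds because quantum covariances are positive semidefinite.

Linear response gives $\partial_\chi z=C_\chi^Rh/S$. Gaussian integration by parts then gives $\tilde C^Rh=\sqrt S\,\mathsf E[Wz]$. Since $\varepsilon-\sqrt SW=(1+S)\varepsilon-\chi$,

$$\tilde\zeta=\mathsf E[(\varepsilon-\sqrt SW)z]=\mathsf E[((1+S)m-\chi)\,z].$$

Test this identity against a complex function of time and apply Cauchy–Schwarz. With Eq. (S13), we obtain

$$\tilde\zeta\otimes\tilde\zeta\preceq V_c(S)\,\mathsf E[z\otimes z]\preceq\alpha S\,\tilde C.$$

This proves the claim.

The map $(C,\zeta)\mapsto(\Delta,h)$ is bounded and Lipschitz on $\mathcal S$ in each norm $\|\cdot\|_t$. By Eq. (S7), $\tilde C$ and $\tilde\xi$ obey the integral estimate in the proof of Lemma 1(b). So does $\tilde C^Rh$, which involves $h$ only under a time integral. Hence the map has a fixed point in $\mathcal S$.

The fixed point satisfies Eq. (S12), so it is the unique solution of Eqs. (3)–(6). Equation (S13) and $|z|\le1$ give $|\xi(t)|\le\mathsf E|m|$ on $[0,T]$, and $T$ is arbitrary.

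Since $\tanh$ is 1-Lipschitz,

$${\rm Var}\,m={\rm Cov}(\varepsilon,m)=\frac{1-c^2}2\big(\mathsf E[m|\varepsilon=1]-\mathsf E[m|\varepsilon=-1]\big)\le S.$$

As $\mathsf Em=c$, this completes Eq. (11).

For (a), let $S\le1$ and $|c|\le1/2$. Then $|{\rm artanh}\,c|\le1.1|c|$, $\mathsf E\chi^2\le2S$ and $\mathsf E\chi^6\le76S^3$. Using $|\tanh\chi-\chi|\le|\chi|^3/3$, we find

$$\sqrt{V_c(S)}\le(1+S)|{\rm artanh}\,c|+S\|\chi\|_2+\tfrac13\|\chi^3\|_2\le2.2|c|+4.4S^{3/2}.$$

For $c\ne0$ choose $S=9c^2/\alpha$. The assumptions in (a) give $S\le1$ and $S^{3/2}\le27|c|/169$. Hence $\sqrt{V_c(S)}\le3|c|=\sqrt{\alpha S}$, and $\sqrt{c^2+S}\le4|c|/\sqrt\alpha$. For $c=0$, every sufficiently small $S$ is admissible, so $\xi=0$.

For (b), conditional expectation contracts $L^2$, so $V_c(S)\le\mathsf E(\varepsilon-\sqrt SW)^2=1+S$. This equals $\alpha S$ when $S=1/(\alpha-1)$. Finally, $\mathsf E|m|<1$ because $|m|<1$. ∎

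*Proof of Theorem 3.* In this proof, constants may depend on $g,\Omega,\Omega_1,\kappa_1,b_x,b_z$, but not on $\alpha$, $c$ or time.

A free spin has $z_0(t)=b_z\cos2\Omega t$ and $C_0^R(t,t')=2b_x\sin2\Omega(t-t')$. Define

$$D_0^R=(1-g^2K^RC_0^R)^{-1}K^R,\qquad\xi_{\rm lin}=c\,(1+g^2C_0^RD_0^R)z_0.$$

Their Laplace transforms are $-2\Omega_1(r^2+4\Omega^2)/P(r)$ and $cb_z\,rP_1(r)/P(r)$, where

$$P_1(r)=(r+\kappa_1/2)^2+\Omega_1^2,\qquad P(r)=P_1(r)(r^2+4\Omega^2)-8g^2|b_x|\Omega\Omega_1.$$

The hypothesis says that $P(0)<0$. Since $P'>0$ on the positive axis, $P$ has a unique positive root $\Gamma$, and it is simple.

There is no other root with positive real part. Indeed, if ${\rm Re}\,r>0$ and ${\rm Im}\,r>0$, both $P_1(r)$ and $r^2+4\Omega^2$ lie in the upper half-plane, so their product is not a positive number. The case ${\rm Im}\,r<0$ follows by conjugation. Consequently, for some $a>0$,

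$$|D_0^R(t,t')|\lesssim e^{\Gamma(t-t')},\qquad\xi_{\rm lin}(t)=c\,e^{\Gamma t}(a+o(1))\quad(t\to\infty).\tag{S14}$$

Put

$$I(t)=\int_0^t|h|,\qquad\ell(t)=I(t)+\int_0^t\!\!\int_0^t|\Delta|.$$

Linear response gives $\xi=c\langle Z\rangle_{\Delta,0}+\mathsf E\int_0^1dx\,C^R_{\Delta,x\varepsilon h}h$. Comparing each term with the free spin by Eq. (S7), we get

$$\xi=cz_0+C_0^Rh+e,\qquad|e|\le4(|c|+I)\,\ell,\qquad|(C^R-C_0^R)(t,t')|\le4\ell(t).\tag{S15}$$

Equation (S12) and the resolvent identity give

$$h=g^2D_0^R(cz_0+e),\qquad D^R=D_0^R+g^2D_0^R(C^R-C_0^R)D^R.$$

Define

$$\phi(t)=\sup_{\tau\le t}e^{-\Gamma\tau}|h(\tau)|,\qquad\psi(t)=\sup_{\tau'\le\tau\le t}e^{-\Gamma(\tau-\tau')}|D^R(\tau,\tau')|.$$

Equations (S14) and (S15) imply

$$\phi(t)\lesssim|c|+\int_0^t(|c|+\phi)\,\ell,\qquad\psi(t)\lesssim1+\int_0^t\psi\,\ell.$$

As long as $\int_0^t\ell\le1$, Gronwall's lemma gives $\phi\lesssim|c|$ and $\psi\lesssim1$. Using $R=1+g^2D^RC^R$ and $|K|,|C|\le1$ in Eq. (S12), we then have $|\Delta(\tau,\tau')|\lesssim\alpha e^{\Gamma(\tau+\tau')}$ for $\tau,\tau'\le t$. With $\varrho=\sqrt{\alpha+c^2}$, it follows that

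$$\ell(t)+\int_0^t\ell\lesssim\varrho e^{\Gamma t}+\varrho^2e^{2\Gamma t}.$$

By continuity, there is $\delta_1\in(0,1]$ such that the condition $\int_0^t\ell\le1$ holds whenever $\varrho e^{\Gamma t}\le\delta_1$.

For these times, $|e(t)|\lesssim|c|\varrho e^{2\Gamma t}$. Since $\xi-\xi_{\rm lin}=(1+g^2C_0^RD_0^R)e$, the same bound holds for $|\xi-\xi_{\rm lin}|$. By Eq. (S14), there are constants $t_0$ and $\delta_2\in(0,\delta_1]$ such that

$$|\xi(t)|\ge\tfrac a2|c|e^{\Gamma t}\qquad\text{whenever }t\ge t_0\text{ and }\varrho e^{\Gamma t}\le\delta_2.$$

If $\varrho\le\delta_2e^{-\Gamma t_0}$, choose $t$ with $\varrho e^{\Gamma t}=\delta_2$. Then $|\xi(t)|\ge a\delta_2|c|/(2\varrho)$. Otherwise, $|\xi(0)|=b_z|c|\ge b_z\delta_2e^{-\Gamma t_0}|c|/\varrho$. Both cases give Eq. (12). ∎
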